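# Incremental truncated HOSVD with the error constant of the batch algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study low-multilinear-rank approximation of an $N$th-order tensor that grows by one slice at a time in its last mode. Zeng, Ng and Jiang bounded the errors of their algorithms iT-HOSVD and iST-HOSVD by sums that gain terms with every slice. We sharpen these bounds. For $N\ge3$ and $t$ appended slices, the worst ratios of the squared error to the optimal one, over all data and ranks, are exactly $N(t+1)$ and $N+t$. We then modify iST-HOSVD so that the ratio is at most $\max\{N,(\ell+1)/(\ell+1-R_N)\}$ for all data and all $t$, where $R_N$ is the target rank and $\ell\ge R_N$ the stored rank in the last mode. The batch constant $N$ is thus attained with $\ell=R_N+\lfloor (R_N-1)/(N-1)\rfloor$. No deterministic method with nested last-mode subspaces attains it with a smaller $\ell$, provided that another mode has target rank at least $R_N$ and size greater than $\ell$. Finally, a modification of iT-HOSVD that stores only a Tucker decomposition and $N$ small matrices also has an error bound independent of $t$, with a larger constant.

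**Keywords** Incremental algorithm · Truncated higher-order singular value decomposition · Quasi-optimality · Frequent Directions

**Mathematics Subject Classification** 15A69 · 65F55 · 68W27

## 1 Introduction

The higher-order singular value decomposition (HOSVD) [7] is a standard means of compressing multiway data. Its two usual truncations, T-HOSVD and ST-HOSVD, are quasi-optimal: for a tensor of order $N$, their squared error is at most $N$ times the smallest possible one [7, 16]. Neither algorithm has a better constant [9].

Videos and simulation outputs arrive slice by slice, and an approximation is often wanted after every arrival. For this setting, Zeng, Ng and Jiang [18] combined SVD updating [2] with the two truncations. Their algorithms, iT-HOSVD and iST-HOSVD, never return to old slices. Their main theorems bound the error by sums of the residuals of all appended slices. These sums are not compared with the best approximation, so it remains to determine how much accuracy an incremental computation must give up.

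For matrices, the accumulation of truncation errors in SVD updating is analyzed in [1, 4]. The bound in [8] for Gaussian data loses a power of the stream length, and on adversarial data the method can stall [10]. Frequent Directions [11–13] avoids stalling by shrinking the singular values at each truncation. Its guarantee concerns the projection of the data onto a computed right subspace, and forming that projection takes a second pass. Its sketch can also replace the data in constrained low-rank problems, at the price of a factor $1+\varepsilon$ [5]. A version for tubal rank is given in [17].

For the Tucker format, the one-pass methods of [3, 15] are randomized. The deterministic method of [6] updates the core directly and meets a prescribed tolerance by letting the ranks grow.

We keep the target rank fixed and make no assumption on the data. The contributions are the following.

1. We strengthen both bounds of [18] for the unchanged algorithms. For $N\ge3$, their worst-case squared error ratios over all ranks are $N(t+1)$ and $N+t$.
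2. Our main result is that one-pass computation need not worsen the batch constant. Any batch method with squared error ratio $\alpha$ yields an incremental one with ratio $\max\{\alpha,(\ell+1)/(\ell+1-R_N)\}$, where $\ell$ is the stored rank in the last mode. The second term is optimal among deterministic methods with nested last-mode subspaces, if another mode has rank at least $R_N$ and size greater than $\ell$.
3. Both algorithms of [18] store an auxiliary tensor as large as $R_N$ slices. We remove it and still obtain a bound independent of $t$, with a larger constant, even when the stored ranks equal the target ranks.

The shrinkage is that of Frequent Directions, and the comparison between sketch and data builds on [5, 11]. We add an update of the left factor that needs no second pass, the observation that the two error constants combine as a maximum, and a bound for a core that is carried through changing bases.

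Section 2 collects preliminaries. Section 3 describes the algorithms, and Sect. 4 analyzes their errors. Section 5 gives the worst-case examples, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

Tensors are calligraphic, $A_{(n)}$ is the mode-$n$ unfolding of $\mathcal A$, and $M\cdot_n\mathcal A$ is the mode-$n$ product. Products in modes $1,\dots,n$ are written $(M_1,\dots,M_n)\cdot\mathcal A$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. A *contraction* has spectral norm at most one, and all projectors are orthogonal. Lists of singular values and eigenvalues are nonincreasing and padded with zeros. Arithmetic is exact.

As in [18], we consider
$$\mathcal A^{t+1}=[\mathcal A^t\ \ \mathcal B^t]\in\mathbb R^{I_1\times\cdots\times I_{N-1}\times(I_N+t+1)},$$
where each $\mathcal B^t$ is a slice and $N\ge2$. The target rank is $\mathbf R=(R_1,\dots,R_N)$. We write $\operatorname{opt}(\mathcal A)$ for the distance from $\mathcal A$ to the tensors of multilinear rank at most $\mathbf R$, and
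$$\tau_n(\mathcal A)=\Big(\sum_{i>R_n}\sigma_i(A_{(n)})^2\Big)^{1/2}\le\operatorname{opt}(\mathcal A).$$
The function $\tau_n$ is 1-Lipschitz. It does not increase when $A_{(n)}$ is multiplied by a contraction on either side.

We use two results from [16, (5.1), Corollary 5.2, Theorem 6.5]. For projectors $P_1,\dots,P_N$,
$$\|\mathcal A-(P_1,\dots,P_N)\cdot\mathcal A\|^2\le\sum_{n=1}^N\|(I-P_n)\cdot_n\mathcal A\|^2. \tag{1}$$
If $\hat{\mathcal A}$ is the T-HOSVD or ST-HOSVD of $\mathcal A$, then
$$\|\mathcal A-\hat{\mathcal A}\|^2\le\sum_{n=1}^N\tau_n(\mathcal A)^2\le N\operatorname{opt}(\mathcal A)^2. \tag{2}$$

### 2.2 Incremental SVD, iT-HOSVD and iST-HOSVD

Let $A^{k+1}$ be the matrix $A^k$ with a block of rows $B^k$ appended, and let $[\cdot]_R$ denote a rank-$R$ truncated SVD. The incremental SVD computes
$$\bar A^0=[A^0]_R,\qquad \bar A^{k+1}=\left[\begin{pmatrix}\bar A^k\\ B^k\end{pmatrix}\right]_R. \tag{3}$$

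The algorithm iT-HOSVD applies (3) to $A^t_{(N)}$ and to the transposes of the other unfoldings, with their rows ordered by arrival. This gives factor matrices $\bar U_1^t,\dots,\bar U_N^t$, and a right factor $\bar V_N^t$ in the last mode. It also updates the auxiliary tensor $\mathcal T^t=(\bar U_N^t)^\top\cdot_N\mathcal A^t$. Its output is the projection of $\mathcal A^t$ onto the $N$ factor spaces.

The algorithm iST-HOSVD applies (3) in the last mode only. It compresses the remaining modes of $\mathcal T^t$ by ST-HOSVD.

### 2.3 Shrinkage

For $M\succeq0$, put $\delta=\lambda_{\ell+1}(M)$, and let $\operatorname{sh}_\ell(M)$ be obtained by replacing each eigenvalue $\lambda$ with $\max\{\lambda-\delta,0\}$. This matrix has rank at most $\ell$, and
$$0\preceq M-\operatorname{sh}_\ell(M)\preceq\delta I,\qquad \operatorname{tr}\big(M-\operatorname{sh}_\ell(M)\big)\ge(\ell+1)\delta. \tag{4}$$
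For $\ell\ge R$ define
$$\kappa(\ell,R)=\frac{\ell+1}{\ell+1-R}.$$
The next lemma is the standard analysis of Frequent Directions [11].

**Lemma 1** *Let $M_0=0$ and $M_j=\operatorname{sh}_\ell(M_{j-1}+B_jB_j^\top)$ for $j=1,\dots,m$, with shifts $\delta_j$. Put $C=\sum_jB_jB_j^\top$, $D=C-M_m$, $\Delta=\sum_j\delta_j$ and $\kappa=\kappa(\ell,R)$. Then $D\succeq0$, and every projector $Q$ of rank at most $R$ satisfies*
$$\operatorname{tr}D\le\kappa\operatorname{tr}((I-Q)D). \tag{5}$$
*If $\tau^2=\sum_{i>R}\lambda_i(C)$ and $P$ projects onto $R$ leading eigenvectors of $M_m$, then*
$$R\Delta\le(\kappa-1)\tau^2,\qquad \operatorname{tr}D\le\kappa\tau^2,\qquad \operatorname{tr}((I-P)C)\le\kappa\tau^2. \tag{6}$$

*Proof* By (4), $0\preceq D\preceq\Delta I$ and $\operatorname{tr}D\ge(\ell+1)\Delta$. Hence
$$\operatorname{tr}(QD)\le R\Delta\le(\kappa-1)\operatorname{tr}((I-Q)D),$$
which gives (5).

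Now let $Q$ project onto $R$ leading eigenvectors of $C$. Then $\operatorname{tr}((I-Q)D)\le\tau^2$, and the first two bounds in (6) follow. The third follows from $\operatorname{tr}(PC)\ge\operatorname{tr}(PM_m)\ge\operatorname{tr}(QM_m)\ge\operatorname{tr}(QC)-R\Delta$. □

## 3 Incremental algorithms

The algorithms of this section start with no slices and read those of $\mathcal A^0$ one at a time. They need no batch initialization.

### 3.1 Updating the last mode

We keep an orthonormal basis $U$ and the exact coefficients $Z$ of the data in that basis. The shrinkage is recorded separately in a small matrix $\Gamma$, which is used only to decide which direction to drop. Initially all three matrices are empty.

> **Algorithm 1** $[U,\Gamma,Z]=\mathtt{update}_\ell(U,\Gamma,Z,b)$
>
> 1. Set $U\leftarrow\operatorname{diag}(U,1)$ and $\Gamma\leftarrow\operatorname{diag}(\Gamma,1)$, and append the row $b^\top$ to $Z$. Return if $Z$ has at most $\ell$ rows.
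> 2. Compute the singular values $\sigma_i$ of $\Gamma^\top Z$ and a matrix $G$ of $\ell$ leading left singular vectors.
> 3. Set $\Theta=\operatorname{diag}\big((1-\sigma_{\ell+1}^2/\sigma_i^2)^{1/2}\big)_{i\le\ell}$, with $\Theta=I$ if $\sigma_{\ell+1}=0$.
> 4. Compute a thin QR decomposition $\Gamma G\Theta=\Phi\Gamma'$.
> 5. Set $U\leftarrow U\Phi$, $\Gamma\leftarrow\Gamma'$ and $Z\leftarrow\Phi^\top Z$.

**Property 1** *Suppose that $U$ has orthonormal columns, $\Gamma$ is a contraction and $Z=U^\top X$. After Algorithm 1, the same holds with the row $b^\top$ appended to $X$. Moreover, if $Y$ and $Y'$ are the values of $\Gamma^\top Z$ before and after the update, then*
$$Y'^\top Y'=\operatorname{sh}_\ell(Y^\top Y+bb^\top).$$

*Proof* Line 1 preserves the three hypotheses and appends $b^\top$ to $Y$; call the result $Y^+$. If the algorithm returns there, then $Y^+$ has rank at most $\ell$ and the shrinkage does nothing.

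Otherwise $\Phi$ has orthonormal columns, and $\Gamma'=\Phi^\top\Gamma G\Theta$ is a contraction. Line 5 therefore preserves the hypotheses. Finally, $Y'=\Theta G^\top Y^+$ has the leading right singular vectors of $Y^+$, with squared singular values $\sigma_i^2-\sigma_{\ell+1}^2$. □

### 3.2 siST-HOSVD

Fix $\ell\ge R_N$ and a batch method that returns tensors of multilinear rank at most $\mathbf R$. With ST-HOSVD as the batch method, we call the following algorithm *shrunken iST-HOSVD* (siST-HOSVD).

> **Algorithm 2**
>
> *For each slice $\mathcal B$:* set $[U,\Gamma,Z]\leftarrow\mathtt{update}_\ell(U,\Gamma,Z,\operatorname{vec}\mathcal B)$.
>
> *To produce an output:*
>
> 1. Apply the batch method to the tensor $\mathcal Y$ with $Y_{(N)}=\Gamma^\top Z$, obtaining $\hat{\mathcal Y}$.
> 2. Let $V$ be an orthonormal basis of the row space of $\hat Y_{(N)}$.
> 3. Return $\hat{\mathcal A}$, in factored form, where $\hat A_{(N)}=U(ZV)V^\top$.

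Each slice of $\hat{\mathcal A}$ is a linear combination of slices of $\hat{\mathcal Y}$. Hence $\hat{\mathcal A}$ has multilinear rank at most $\mathbf R$, and it can use the first $N-1$ factor matrices of $\hat{\mathcal Y}$. Its last factor and core come from a QR decomposition of $UZV$.

### 3.3 ciT-HOSVD

The matrix $Z$ in Algorithm 2 is as large as $\ell$ slices. The *compact iT-HOSVD* (ciT-HOSVD) keeps a core $\mathcal S$ in its place.

Choose stored ranks $\ell_n\ge R_n$, with $\ell_n\le I_n$ for $n<N$. For $n<N$, start with any $U_n\in\mathbb R^{I_n\times\ell_n}$ having orthonormal columns, and with $\Sigma_n=0$.

> **Algorithm 3**
>
> *For each slice $\mathcal B$:*
>
> 1. For $n<N$, compute the singular values $\sigma_i$ of $[U_n\Sigma_n\ \ B_{(n)}]$ and a matrix $U_n'$ of $\ell_n$ leading left singular vectors. Set $\Sigma_n\leftarrow\operatorname{diag}\big((\sigma_i^2-\sigma_{\ell_n+1}^2)^{1/2}\big)_{i\le\ell_n}$.
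> 2. Set $\mathcal S\leftarrow(U_1'^\top U_1,\dots,U_{N-1}'^\top U_{N-1})\cdot\mathcal S$, and then $U_n\leftarrow U_n'$ for $n<N$.
> 3. Set $c=\operatorname{vec}\big((U_1^\top,\dots,U_{N-1}^\top)\cdot\mathcal B\big)$ and $[U_N,\Gamma,S_{(N)}]\leftarrow\mathtt{update}_{\ell_N}(U_N,\Gamma,S_{(N)},c)$.
>
> *To produce an output:* for $n<N$, keep the first $R_n$ columns of $U_n$ and the corresponding block of $\mathcal S$. Truncate the last mode of this block to rank $R_N$ by an SVD.

If $\ell_n=R_n$ for all $n$, the output is simply the stored decomposition $(U_1,\dots,U_N)\cdot\mathcal S$.

### 3.4 Cost comparison

Fix $N\ge3$. Suppose that $I_n=I$ for $n<N$, that all target ranks equal $R$, and that all stored ranks equal $\ell\le I$. Let $m$ be the number of slices read. As in [18], an SVD of a $p\times q$ matrix is counted as $O(pq\min(p,q))$ operations.

Algorithm 1 costs $O(\ell^2(m+q))$ when $Z$ has $q\ge\ell$ columns. The ST-HOSVD of $\mathcal Y$ costs $O(\ell I^N)$. Line 1 of Algorithm 3 costs $O(I^N)$, and its operations on the core cost $O(\ell^{N+1})$. Table 1 collects the totals.

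**Table 1** Orders of storage between steps and of time per step, including the output

| Algorithm | Storage | Time |
|---|---|---|
| iT-HOSVD | $Rm+RI^{N-1}$ | $R^2m+R^2I^{N-1}+I^N$ |
| iST-HOSVD | $Rm+RI^{N-1}$ | $R^2m+RI^N$ |
| siST-HOSVD | $\ell m+\ell I^{N-1}$ | $\ell^2m+\ell I^N$ |
| ciT-HOSVD | $\ell m+\ell I+\ell^N$ | $\ell^2m+\ell^{N+1}+I^N$ |

## 4 Approximation error analysis

We write $\hat{\mathcal A}^t$ for the output of the algorithm under discussion, and abbreviate $\tau_n=\tau_n(\mathcal A^t)$ and $\operatorname{opt}=\operatorname{opt}(\mathcal A^t)$.

We first recall the existing bounds. With the factors of Sect. 2.2, define
$$\rho_{n,k}=\|(I-\bar U_n^k\bar U_n^{k\top})\cdot_n\mathcal B^k\|\quad(n<N),\qquad \rho_{N,k}=\|(I-\bar V_N^k\bar V_N^{k\top})\operatorname{vec}\mathcal B^k\|.$$
Theorems 2 and 3 of [18] bound $\|\mathcal A^t-\hat{\mathcal A}^t\|$, for iT-HOSVD and iST-HOSVD respectively, by
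$$\sum_{n=1}^N\Big(\tau_n(\mathcal A^0)+\sum_{k<t}\rho_{n,k}\Big)\quad\text{and}\quad \tau_N(\mathcal A^0)+\sum_{k<t}\rho_{N,k}+\Big(\sum_{n<N}\tau_n^2\Big)^{1/2}. \tag{7}$$
Our first theorem replaces these sums by square roots of sums of squares, and caps each residual.

**Theorem 1** *Put $e_n^2=\tau_n(\mathcal A^0)^2+\sum_{k<t}\min\{\rho_{n,k},\tau_n\}^2$. Then*
$$\|\mathcal A^t-\hat{\mathcal A}^t\|^2\le\sum_{n=1}^Ne_n^2\le N(t+1)\operatorname{opt}^2\qquad\text{for iT-HOSVD},$$
$$\|\mathcal A^t-\hat{\mathcal A}^t\|^2\le e_N^2+\sum_{n<N}\tau_n^2\le(N+t)\operatorname{opt}^2\qquad\text{for iST-HOSVD}.$$
*For every $N\ge3$ and $t\ge0$, neither constant can be lowered in a bound valid for all data and ranks.*

The growth with $t$ thus belongs to the algorithms themselves. Our main theorem removes it.

**Theorem 2** *Let $\kappa=\kappa(\ell,R_N)$. Suppose that the batch method in Algorithm 2 satisfies $\|\mathcal Y-\hat{\mathcal Y}\|^2\le\alpha\operatorname{opt}(\mathcal Y)^2$ for every $\mathcal Y$. Then, for all data and all $t$,*
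$$\|\mathcal A^t-\hat{\mathcal A}^t\|^2\le\max\{\alpha,\kappa\}\operatorname{opt}^2. \tag{8}$$
*For siST-HOSVD, (8) holds with $\alpha=N$, and also*
$$\|\mathcal A^t-\hat{\mathcal A}^t\|^2\le\sum_{n<N}\tau_n^2+\kappa\tau_N^2. \tag{9}$$

To state the matching lower bound, call a deterministic incremental method *$\ell$-nested* if it has two properties.

- At step $t$ it selects, from the data seen so far, a subspace $\mathscr U^t\subseteq\mathbb R^{I_N+t}$ of dimension at most $\ell$, and $\mathscr U^{t+1}\subseteq\mathscr U^t\times\mathbb R$.
- Its output has multilinear rank at most $\mathbf R$, and the mode-$N$ fibers of the output lie in $\mathscr U^t$.

No limit is placed on its time or memory. Both algorithms of [18] are $R_N$-nested, and Algorithm 2 with a deterministic batch method is $\ell$-nested.

**Theorem 3** *Let $\ell\ge R_N$, and suppose that $R_n\ge R_N$ and $I_n>\ell$ for some $n<N$. For every $\ell$-nested method there are data with $I_N=\ell+1$ such that, at $t=R_N$,*
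$$\|\mathcal A^t-\hat{\mathcal A}^t\|^2\ge\kappa(\ell,R_N)\operatorname{opt}^2>0.$$

The inequality $\kappa(\ell,R_N)\le N$ is equivalent to $\ell\ge\ell_*$, where
$$\ell_*=R_N+\Big\lfloor\frac{R_N-1}{N-1}\Big\rfloor.$$
Theorems 2 and 3 therefore give an exact threshold.

**Corollary 1** *If $\ell\ge\ell_*$, then siST-HOSVD satisfies $\|\mathcal A^t-\hat{\mathcal A}^t\|^2\le N\operatorname{opt}^2$ for all data and all $t$. If $R_N\le\ell<\ell_*$ and the hypothesis of Theorem 3 holds, then no $\ell$-nested method satisfies this bound. In that range, siST-HOSVD has the smallest worst-case constant of all $\ell$-nested methods.*

For a third-order tensor with $R_3=10$, fourteen stored vectors give the batch constant. When $R_N<N$, no additional vector is needed. In all cases $\ell_*<2R_N$, so the costs in Table 1 have the same order as those of iST-HOSVD.

The last theorem concerns the algorithm without an auxiliary tensor.

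**Theorem 4** *Let $\kappa_n=\kappa(\ell_n,R_n)$ and $\kappa_*=\max_{n<N}\kappa_n$. For all data and all $t$, ciT-HOSVD satisfies*
$$\|\mathcal A^t-\hat{\mathcal A}^t\|\le\Big(\sqrt{\kappa_*}+4\sqrt{N(\kappa_*-1)}+2\sqrt{N\kappa_*(\kappa_N-1)}\Big)\Big(\sum_{n=1}^N\tau_n^2\Big)^{1/2}.$$

The factor in front of the batch bound is at most $7\sqrt N(1+\max_nR_n)$ when $\ell_n=R_n$ for all $n$. It is at most $9\sqrt N$ when $\ell_n=2R_n-1$, and it tends to one as all the ratios $\ell_n/R_n$ grow.

The proofs require two more lemmas. The identity in the first is known; see [1, 4].

**Lemma 2** *In (3), let $d_k$ be the Frobenius norm of the part discarded in forming $\bar A^k$. Then $\bar A^t=\Pi_tA^t$ for a projector $\Pi_t$, and*
$$\|A^t-\bar A^t\|^2=\sum_{k=0}^td_k^2,\qquad d_k\le\|A^t-[A^t]_R\|\quad(k\le t).$$
*Also, $d_{k+1}\le\|B^k(I-VV^\top)\|$, where $V$ is the right singular factor of $\bar A^k$.*

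*Proof* Suppose that $\bar A^k=\Pi_kA^k$, and put $\Pi^+=\operatorname{diag}(\Pi_k,I)$. The matrix truncated in (3) is $\Pi^+A^{k+1}$. Truncation multiplies it by a projector $\Pi_{k+1}$ onto a subspace of the range of $\Pi^+$. Hence $\bar A^{k+1}=\Pi_{k+1}A^{k+1}$, and
$$A^{k+1}-\bar A^{k+1}=(I-\Pi^+)A^{k+1}+(\Pi^+-\Pi_{k+1})A^{k+1}$$
is an orthogonal sum. The identity follows by induction.

Each truncated matrix is a contraction times $A^t$, which gives the first bound on $d_k$. For the second, compare $\Pi^+A^{k+1}$ with $\Pi^+A^{k+1}VV^\top$, which has rank at most $R$. □

In Algorithm 3, an old slice is projected again at every later step. The next lemma shows that these projections cannot carry the data far from their original position.

**Lemma 3** *In the setting of Lemma 1, let $P_j$ be projectors with $P_jM_j=M_j$, and put $K_j=P_mP_{m-1}\cdots P_j$. Let $A=[B_1\ \cdots\ B_m]$ and $X=[K_1B_1\ \cdots\ K_mB_m]$. Then*
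$$\|A-X\|_2^2\le4\Delta,\qquad\|A-X\|^2\le4\operatorname{tr}D,\qquad\|A\|^2-\|X\|^2\le\operatorname{tr}D.$$

*Proof* Put $L_j=M_j^{1/2}$ and $F_j=(M_{j-1}+B_jB_j^\top-M_j)^{1/2}$. Then $\|F_j\|_2^2\le\delta_j$ and $\sum_j\|F_j\|^2=\operatorname{tr}D$.

The matrices $[L_{j-1}\ B_j]$ and $[L_j\ F_j]$ have the same product with their own transposes. Hence
$$[L_{j-1}\ \ B_j]=[L_j\ \ F_j]\,O_j \tag{10}$$
for a contraction $O_j$. We claim that a single contraction $\Omega$ satisfies both
$$A=[L_m\ \ F_1\ \cdots\ F_m]\,\Omega,\qquad X=[L_m\ \ K_1F_1\ \cdots\ K_mF_m]\,\Omega. \tag{11}$$

For $m=1$, this follows from (10) and $P_1L_1=L_1$. Assume it for $m-1$ blocks. Append $B_m$ to both identities, which replaces $\Omega$ by $\operatorname{diag}(\Omega,I)$. Next substitute (10) for $[L_{m-1}\ B_m]$. This multiplies the right factor of both identities by the same contraction. Finally, multiply the second identity by $P_m$ and use $P_mL_m=L_m$. This proves (11).

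Subtraction gives
$$A-X=[0\ \ (I-K_1)F_1\ \cdots\ (I-K_m)F_m]\,\Omega.$$
Since $\|I-K_j\|_2\le2$, the first two bounds follow.

For the third, let $X_j=P_j[X_{j-1}\ B_j]$, starting from the empty matrix, so that $X_m=X$. By induction,
$$X_jX_j^\top\succeq P_j(M_{j-1}+B_jB_j^\top)P_j\succeq P_jM_jP_j=M_j.$$
Thus $\|X\|^2\ge\operatorname{tr}M_m=\|A\|^2-\operatorname{tr}D$. □

We now prove the upper bounds. The lower bounds in Theorems 1 and 3 are proved in Sect. 5.

*Proof of the upper bounds in Theorem 1* Apply Lemma 2 in mode $n$. The resulting approximation of $A^t_{(n)}$ has error at most $e_n$, and its columns lie in the range of $\bar U_n^t$. Hence
$$\|(I-\bar U_n^t\bar U_n^{t\top})\cdot_n\mathcal A^t\|^2\le e_n^2\le(t+1)\tau_n^2.$$
For iT-HOSVD, the result follows from (1).

For iST-HOSVD, the error is the orthogonal sum of the last-mode projection error and the error made in compressing $\mathcal T^t$. By (2), the square of the latter is at most $\sum_{n<N}\tau_n(\mathcal T^t)^2\le\sum_{n<N}\tau_n^2$. □

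*Proof of Theorem 2* Write $A=A^t_{(N)}$, $Y=\Gamma^\top Z$ and $Q=VV^\top$. By Property 1, $Z=U^\top A$, and Lemma 1 applies with $D=A^\top A-Y^\top Y$.

The output $UU^\top AQ$ is an orthogonal projection of $A$. Since $\Gamma$ is a contraction and $\hat Y_{(N)}Q=\hat Y_{(N)}$,
$$\begin{aligned}\|\mathcal A^t-\hat{\mathcal A}^t\|^2&=\|A\|^2-\|ZQ\|^2\le\|A\|^2-\|YQ\|^2\\&=\operatorname{tr}D+\|Y(I-Q)\|^2\le\operatorname{tr}D+\|\mathcal Y-\hat{\mathcal Y}\|^2.\end{aligned} \tag{12}$$

Let $\mathcal A_*$ be a best approximation of $\mathcal A^t$, and let $Q_*$ project onto the row space of its mode-$N$ unfolding. Then $\|A(I-Q_*)\|\le\operatorname{opt}$. The rows of $YQ_*$ are linear combinations of vectorized slices of $\mathcal A_*$, so $YQ_*$ is the unfolding of a tensor of multilinear rank at most $\mathbf R$.

Put $x=\operatorname{tr}((I-Q_*)D)\ge0$. We obtain
$$\operatorname{opt}(\mathcal Y)^2\le\|Y(I-Q_*)\|^2=\|A(I-Q_*)\|^2-x\le\operatorname{opt}^2-x.$$
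In particular, $x\le\operatorname{opt}^2$. By (5), $\operatorname{tr}D\le\kappa x$, and (12) gives
$$\|\mathcal A^t-\hat{\mathcal A}^t\|^2\le\kappa x+\alpha(\operatorname{opt}^2-x)\le\max\{\alpha,\kappa\}\operatorname{opt}^2.$$

To prove (9), take instead for $Q_*$ the projector onto $R_N$ leading right singular vectors of $A$, and define $x$ as before. Then $\tau_N(\mathcal Y)^2\le\tau_N^2-x$ and $\operatorname{tr}D\le\kappa x$. For $n<N$ we have $\tau_n(\mathcal Y)\le\tau_n$, because $\mathcal Y=(U\Gamma)^\top\cdot_N\mathcal A^t$. Now (2) and (12) bound the squared error by $\sum_n\tau_n^2+(\kappa-1)x$, and $x\le\tau_N^2$. □

**Remark 1** The proof of (8) uses only two properties of the admissible tensors: their mode-$N$ rank is at most $R_N$, and they remain admissible under mode-$N$ products. It therefore applies also to bounded CP rank and bounded tensor-train ranks, with $\operatorname{opt}$ defined as an infimum.

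*Proof of Theorem 4* Number all the slices of $\mathcal A=\mathcal A^t$ as $\mathcal B_1,\dots,\mathcal B_m$. Put
$$s^2=\sum_{n<N}\tau_n^2,\qquad w^2=s^2+\tau_N^2.$$
For $n<N$, let $P_{n,j}$ be the value of $U_nU_n^\top$ after slice $j$. Let $\mathscr K_n$ be the linear operator that multiplies the $j$th slice of a tensor in mode $n$ by $P_{n,m}\cdots P_{n,j}$. These operators are commuting contractions. Define $\mathcal X=\mathscr K_1\cdots\mathscr K_{N-1}\mathcal A$.

*Step 1: the first $N-1$ modes.* Line 1 of Algorithm 3 carries out the recursion of Lemma 1 with $M_j=U_n\Sigma_n^2U_n^\top$. Let $\Delta_n$ be the sum of its shifts, and put $\mathcal E_n=\mathcal A-\mathscr K_n\mathcal A$. Lemma 3 and (6) give
$$\begin{gathered}R_n\|(\mathcal E_n)_{(n)}\|_2^2\le4(\kappa_n-1)\tau_n^2,\qquad\|\mathcal E_n\|^2\le4\kappa_n\tau_n^2,\\ \|\mathcal A\|^2-\|\mathscr K_n\mathcal A\|^2\le\kappa_n\tau_n^2.\end{gathered} \tag{13}$$
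We use the telescoping identity
$$\mathcal A-\mathcal X=\sum_{n<N}\mathscr K_1\cdots\mathscr K_{n-1}\mathcal E_n.$$
For $i\ne n$, the operator $\mathscr K_i$ multiplies a mode-$n$ unfolding on the right by a contraction. The first two bounds in (13) therefore hold for the $n$th summand as well.

Let $\bar P_n$ project onto the first $R_n$ columns of the final $U_n$. Write $A=A_{(N)}$, $X=X_{(N)}$ and $\bar P=\bar P_{N-1}\otimes\cdots\otimes\bar P_1$. Since $\bar P_n$ has rank $R_n$, the triangle and Cauchy–Schwarz inequalities give
$$\eta:=\|(A-X)\bar P\|\le2\sqrt{(N-1)(\kappa_*-1)}\,s,\qquad\|A-X\|\le2\sqrt{(N-1)\kappa_*}\,s. \tag{14}$$

Commuting positive semidefinite contractions $H_n$ satisfy $I-\prod_nH_n\preceq\sum_n(I-H_n)$. On each slice, apply this to $H_n=\mathscr K_n^*\mathscr K_n$; these operators act in different modes. Together with (13), this gives the first inequality below. The second follows from (1) and (6):
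$$\|A\|^2-\|X\|^2\le\kappa_*s^2,\qquad\|A(I-\bar P)\|^2\le\kappa_*s^2. \tag{15}$$

*Step 2: the last mode.* Put $b_j=\operatorname{vec}\mathcal B_j$ and $P_j=P_{N-1,j}\otimes\cdots\otimes P_{1,j}$. Then $X=X_m$, where $X_0$ is empty and
$$X_j=\begin{pmatrix}X_{j-1}\\ b_j^\top\end{pmatrix}P_j.$$
Lines 2 and 3 of Algorithm 3 apply Algorithm 1 to $X_{j-1}P_j$ and $P_jb_j$, expressed in the orthonormal basis $U_{N-1}\otimes\cdots\otimes U_1$.

By Property 1 and induction, the stored decomposition after slice $j$ has mode-$N$ unfolding $U_NU_N^\top X_j$. Moreover, the matrices $Y_j=\Gamma^\top U_N^\top X_j$, formed with the values after slice $j$, satisfy
$$Y_j^\top Y_j=\operatorname{sh}_{\ell_N}\big(P_j(Y_{j-1}^\top Y_{j-1}+b_jb_j^\top)P_j\big).$$
Let $\Delta_N$ be the sum of the shifts, and write $Y=Y_m$.

At step $j$, the matrix $X_j^\top X_j-Y_j^\top Y_j$ is obtained from its predecessor by multiplying on both sides by $P_j$ and adding the part removed by the shrinkage. Induction and (4) give
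$$0\preceq X^\top X-Y^\top Y\preceq\Delta_NI,\qquad(\ell_N+1)\Delta_N\le\|A\|^2-\|Y\|^2. \tag{16}$$
Split the trace of $X^\top X-Y^\top Y$ between $R_N$ leading right singular vectors of $X$ and their orthogonal complement. This shows that $\|X\|^2-\|Y\|^2\le R_N\Delta_N+\tau_N(\mathcal X)^2$. Consequently,
$$(\ell_N+1-R_N)\Delta_N\le\|A\|^2-\|X\|^2+(\tau_N+\|A-X\|)^2.$$
By (14), (15) and Cauchy–Schwarz, the right side is at most $\big(\kappa_*+1+4(N-1)\kappa_*\big)w^2$. Therefore
$$R_N\Delta_N\le4N\kappa_*(\kappa_N-1)w^2. \tag{17}$$

*Step 3: the output.* The mode-$N$ unfolding of the output is $\hat A=[U_NU_N^\top X\bar P]_{R_N}$, which is an orthogonal projection of $X\bar P$. Let $Q$ project onto the row space of $[X\bar P]_{R_N}$. Then $\bar PQ=Q$, and (16) gives
$$\|\hat A\|^2\ge\|U_N^\top XQ\|^2\ge\|YQ\|^2\ge\|XQ\|^2-R_N\Delta_N.$$
The best rank-$R_N$ error of $X\bar P$ is at most $\tau_N+\eta$. Hence
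$$\|X\bar P-\hat A\|^2\le(\tau_N+\eta)^2+R_N\Delta_N,$$
and so $\|A\bar P-\hat A\|\le\tau_N+2\eta+\sqrt{R_N\Delta_N}$.

The matrices $A(I-\bar P)$ and $A\bar P-\hat A$ are orthogonal. Using (15), we conclude that
$$\|A-\hat A\|\le(\kappa_*s^2+\tau_N^2)^{1/2}+2\eta+\sqrt{R_N\Delta_N}.$$
Substituting (14) and (17) completes the proof. □

## 5 Worst-case examples

### 5.1 Sharpness of Theorem 1

The examples combine a decoy component, as used for batch algorithms in [9], with the stalling of SVD updating described in [10].

Let $N\ge3$ and $0<\varepsilon<1$. In this section $u_i$ denotes a coordinate vector. Let $\mathcal E_i=u_i\circ\cdots\circ u_i$, of order $N-1$. Let $\mathcal G$ be the sum of the $N-1$ outer products that have $u_3$ in one position and $u_2$ in all the others. Then $\|\mathcal G\|^2=N-1$, and $\mathcal G$ is orthogonal to every $\mathcal E_i$.

**iST-HOSVD.** Take $I_n=3$ for $n<N$ and $\mathbf R=(2,\dots,2,3)$. The slices of $\mathcal A^0$ are
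$$\sqrt{1+\varepsilon}\,\mathcal E_1,\qquad2\mathcal E_2,\qquad\mathcal G,\qquad\mathcal E_3,$$
and every appended slice is $\mathcal E_3$. Setting the first slice to zero leaves a tensor of multilinear rank at most $\mathbf R$. Thus $\operatorname{opt}^2\le1+\varepsilon$.

The four initial slices are orthogonal, and the last is strictly the shortest. The last-mode recursion therefore discards all $t+1$ copies of $\mathcal E_3$.

When ST-HOSVD reaches a mode $n<N$, in any processing order, the Gram matrix of that mode is $\operatorname{diag}(1+\varepsilon,g,1)$ with $g\ge4$. It drops $u_3$, which removes one term of $\mathcal G$. The squared error is $(t+1)+(N-1)=N+t$. Letting $\varepsilon\to0$ proves sharpness.

**iT-HOSVD.** Take $I_n=5$ for $n<N$ and $\mathbf R=(4,\dots,4,3)$. For $\Lambda\ge2$, put
$$\mathcal V=\mathcal G+\Lambda(\mathcal E_4+\mathcal E_5),\qquad\mathcal H=(\mathcal E_4-\mathcal E_5)/\sqrt2,\qquad v=\|\mathcal V\|.$$
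The slices of $\mathcal A^0$ are
$$\sqrt{1+\varepsilon}\,\mathcal E_1,\qquad2\mathcal E_2,\qquad(\mathcal V+\mathcal H)/\sqrt2,\qquad(\mathcal V-\mathcal H)/\sqrt2.$$
We append $\mathcal B^k=\mathcal V+h_k\mathcal H$, with $h_k$ chosen below. Setting the first slice to zero again shows that $\operatorname{opt}^2\le1+\varepsilon$.

We choose $h_k$ so that every last-mode truncation discards a singular value equal to one, with right singular vector in the plane spanned by $\mathcal V$ and $\mathcal H$. This holds at initialization, where $\mathcal H$ is discarded.

Suppose that it holds through step $k$. The retained rows, scaled by their singular values, are $\sqrt{1+\varepsilon}\,\mathcal E_1$, $2\mathcal E_2$, and a vector $p$ in that plane. The data have energy $(k+1)v^2$ in the direction of $\mathcal V$, and the total discarded energy is $k+1$. Hence
$$\langle p,\mathcal V/v\rangle^2\ge(k+1)(v^2-1)>1.$$
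Consider the smaller singular value of the matrix with rows $p$ and $\mathcal V+h\mathcal H$. It vanishes for the value of $h$ that makes the rows parallel, and it tends to $|\langle p,\mathcal V/v\rangle|>1$ as $h\to\infty$. By continuity it equals one for some $h=h_k$. The other three singular values in the update exceed one, so this one is discarded.

Now let $n<N$. Within any slice, the indices of two nonzero entries differ in at least two positions. All mode-$n$ Gram matrices are therefore diagonal. Initially the third diagonal entry is one and the others exceed one. Each new slice contributes one to the third entry. Thus $u_3$ is discarded at every step.

The projections in the first $N-1$ modes consequently remove exactly the multiples of $\mathcal G$, whose total energy is $(N-1)(t+1)$. By Lemma 2, the last-mode residual has energy $t+1$. Its rows lie in the plane of $\mathcal V$ and $\mathcal H$, so at most a fraction $(N-1)/v^2$ of this energy is along $\mathcal G$. It follows that
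$$\|\mathcal A^t-\hat{\mathcal A}^t\|^2\ge(t+1)\Big(N-\frac{N-1}{v^2}\Big).$$
Letting $\Lambda\to\infty$ and $\varepsilon\to0$ completes the proof of Theorem 1. □

### 5.2 The lower bound for nested methods

The construction always presents a direction that the method has failed to retain. This idea, and the form of $\kappa$, are familiar from the paging bound of Sleator and Tarjan [14].

*Proof of Theorem 3* Write $R=R_N$, and assume without loss of generality that $R_1\ge R$ and $I_1>\ell$. We use only slices $b\circ u_1\circ\cdots\circ u_1$, with $b$ supported on the first $\ell+1$ coordinates. We identify $\mathcal A^t$ with the matrix $A^t$ whose rows are these vectors in $\mathbb R^{\ell+1}$.

Start with $A^0=I_{\ell+1}$, and let $\Pi_t$ project onto $\mathscr U^t$. Since $\Pi_tA^t$ has rank at most $\ell$, there is a unit vector $b_t$ with $\Pi_tA^tb_t=0$. Append it. By nestedness and the orthogonality of $b_t$ to the rows of $\Pi_tA^t$,
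$$\|\Pi_{t+1}A^{t+1}\|_2\le\left\|\begin{pmatrix}\Pi_tA^t\\ b_t^\top\end{pmatrix}\right\|_2=\max\{\|\Pi_tA^t\|_2,1\}.$$
Thus $\|\Pi_tA^t\|_2\le1$ for every $t$.

Stop at $t=R$, when $\|A^R\|^2=\ell+1+R$. The mode-$N$ fibers of the output span a subspace of $\mathscr U^R$ of dimension at most $R$. If $\Pi$ projects onto that subspace, then $\|\Pi A^R\|^2\le R$. Hence
$$\|\mathcal A^R-\hat{\mathcal A}^R\|^2\ge\|A^R\|^2-\|\Pi A^R\|^2\ge\ell+1.$$

On the other hand, let $Q$ project onto an $R$-dimensional subspace of $\mathbb R^{\ell+1}$ containing $b_0,\dots,b_{R-1}$. The matrix $A^RQ$ represents a tensor of multilinear rank at most $(R,1,\dots,1,R)$, and
$$\operatorname{opt}^2\le\|A^R(I-Q)\|^2=\ell+1-R.$$
Finally, $\operatorname{opt}>0$ because $A^R$ has rank $\ell+1>R$. □

## 6 Conclusions and future work

For $N\ge3$, the worst-case squared error ratios of iT-HOSVD and iST-HOSVD over all ranks are $N(t+1)$ and $N+t$. Shrinking the last mode, while retaining exact coefficients, lowers the ratio to at most $\max\{N,\kappa(\ell,R_N)\}$ for every $t$. Under the size and rank conditions of Theorem 3, this determines exactly the stored rank that a deterministic nested method needs in order to match the batch constant. An error bound independent of $t$ also holds without the auxiliary tensor.

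We have not shown that the constant in Theorem 4 is sharp, and the lower bound does not cover randomized or non-nested methods. The effect of rounding errors and the performance of the new algorithms on real data remain to be studied.
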